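# The Correction Radius of the LP Decoder Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

***Abstract*—The fractional distance of Feldman, Wainwright, and Karger gives an efficiently computable lower bound on the number of errors corrected by linear programming (LP) decoding. It is shown that, unless P = NP, every bound of this kind is sometimes far from the truth.**

**Fix $\epsilon>0$, and consider factor graphs with all degrees at most three whose code has minimum distance $d$ and length $n\le d^{2+\epsilon}$. It is NP-hard to tell whether the LP decoder corrects every pattern of fewer than $d/2$ bit flips or fails on some pattern of at most $d^{\epsilon}$. Hence the smallest number of flips that defeats the decoder is NP-hard to approximate within $n^{1/2-\epsilon}$. The corresponding quantity for erasures, the stopping distance, is shown to be NP-hard to approximate within $n^{1/8-\epsilon}$ when degrees are unrestricted. The reductions are deterministic and do not use the PCP theorem.**

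***Index Terms*—Fractional distance, hardness of approximation, lossless condensers, low-density parity-check (LDPC) codes, LP decoding, pseudocodewords, stopping sets.**

## I. Introduction

The LP decoder of Feldman, Wainwright, and Karger [1] comes with a guarantee that can be computed from the factor graph. It corrects $\lceil d_{\rm frac}/2\rceil-1$ errors, where $d_{\rm frac}$ is the fractional distance, and for an LDPC code $d_{\rm frac}$ can be found in polynomial time. The guarantee can be loose. Regular LDPC graphs of positive design rate have sublinear fractional distance [2], yet on good expanders the decoder corrects a linear number of errors [3]. One may therefore hope for a better efficient test, which would report roughly how many errors the decoder corrects on any given graph.

In this paper, we show that no such test exists unless P = NP. We construct bounded-degree graphs whose minimum distance $d$ is known. On each of them, the LP decoder either reaches half the minimum distance, which is the most any decoder can do, or is defeated by $d^\epsilon$ errors. Telling the two cases apart is NP-hard. So every efficiently computable guarantee reports at most $d^\epsilon$ on some graphs where LP decoding has the optimal radius.

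The main step concerns linear programs in general. We encode a Boolean formula in a system of consistent distributions, in such a way that any solution with small supports reveals a satisfying assignment. A lossless condenser allows "small" to mean almost the size of the whole system. We then build a factor graph in which the channel chooses the supports by choosing which bits to flip.

### A. Relation to Other Hardness Results

Minimum distance is hard to compute [4] and to approximate [5], and exact computation remains hard for regular LDPC codes [6]. These results concern codewords. In our graphs the distance is given, and the difficulty comes entirely from pseudocodewords. We know of no earlier proof that even the exact radius of the LP decoder on the binary-symmetric channel (BSC) is NP-hard to compute. The closest result is the hardness of the nullspace property in compressed sensing [7].

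Computing the stopping distance is NP-hard [8]. The best inapproximability factor known to us is $2^{(\log n)^{1-\epsilon}}$, assuming that NP has no quasi-polynomial algorithms [9]. We obtain a polynomial factor assuming only P ≠ NP.

### B. Previous Techniques

Our condenser is that of Guruswami, Umans, and Vadhan [10], in the linear form noted by Cheraghchi [11]. We need a version with two evaluation points, and its proof is a small extension of theirs. Consistent local distributions come from the hierarchy of Sherali and Adams [12].

Several earlier reductions create a gap without the PCP theorem. Umans [13] uses dispersers, Marx [14] uses perfect hashing, and Barto and Kozik [15] work with short lists of local assignments. A recent preprint [16] uses tables of Reed–Solomon evaluations to obtain polynomial-factor hardness for the closest vector and nearest codeword problems. Our encoding of an assignment by polynomial values is in the same spirit. We use no result from [12]–[16].

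### C. Outline

Section II fixes notation. Section III states the main theorem and derives it from a hardness result for *view systems*, which is proved in Section IV. Section V treats erasures, and Section VI lists open questions. Two proofs are deferred to the appendices.

## II. Background

### A. The Correction Radius

Let $G$ be a factor graph with $n$ variable nodes, and let $N(j)$ be the neighborhood of check $j$. The *fundamental cone* $\mathcal K(G)$ consists of the vectors $f\in\mathbb R^n_{\ge0}$ with

$$f_i\le\sum_{i'\in N(j)\setminus\{i\}}f_{i'}\qquad\text{for all } j \text{ and all } i\in N(j).\tag{1}$$

It contains every codeword. For a set $\mathcal E$ of flipped bits, put

$$\mathrm{cost}_{\mathcal E}(f)=\sum_{i\notin\mathcal E}f_i-\sum_{i\in\mathcal E}f_i .$$

With ties counted as failures, the LP decoder corrects $\mathcal E$ if and only if every nonzero $f\in\mathcal K(G)$ has positive cost. This holds whichever codeword was sent [1, Theorem 4, Corollary 7, Lemma 16].

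The *correction radius* $\rho(G)$ is the largest $k$ such that all sets of at most $k$ flips are corrected. Up to rounding, it is half the minimum BSC pseudo-weight [2].

### B. Conventions

Throughout, $\varphi$ is a 3-CNF formula with $N$ variables and at most $N$ clauses. By padding, $N$ is a sufficiently large power of two. An integer $t$ is fixed in advance, and the constants in $O(\cdot)$ depend only on $t$.

We write $\|\mu-\nu\|$ for total variation distance, and $\pi\mu$ for the image of a distribution $\mu$ under a map $\pi$. Two facts are used repeatedly:

$$\|\pi\mu-\pi\nu\|\le\|\mu-\nu\|,\qquad \|\pi\mu-\mu\|\le\Pr_{X\sim\mu}[\pi(X)\ne X].$$

## III. Hardness of the Correction Radius

### A. The Main Result

*Theorem 1:* For every $\epsilon>0$, there is a deterministic polynomial-time algorithm that maps $\varphi$ to an odd integer $d\ge N$ and a factor graph $G$ with all degrees at most three. The code of $G$ has minimum distance exactly $d$ and length $n\le d^{2+\epsilon}$. Moreover:

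i) if $\varphi$ is unsatisfiable, then $\rho(G)=(d-1)/2$;

ii) if $\varphi$ is satisfiable, then the LP decoder fails on some set of at most $d^\epsilon$ flips.

Since $\epsilon$ is arbitrary, $\rho(G)+1$ is NP-hard to approximate within $d^{1-\epsilon}$, and within $n^{1/2-\epsilon}$. In terms of $d$, the gap is essentially the largest possible. The radius never exceeds $(d-1)/2$. If $d^\epsilon$ could be replaced by $d^{o(1)}$, then running the decoder on all small error patterns would decide 3-SAT in time $2^{N^{o(1)}}$.

*Corollary 2:* Let $b$ be computable in polynomial time, with $b(G)\le\rho(G)$ for all $G$. Unless P = NP, for every $\epsilon>0$ there are infinitely many graphs of degree at most three with $n\le d^{2+\epsilon}$ and $\rho(G)=(d-1)/2$, but $b(G)\le d^\epsilon$.

*Proof:* Otherwise, for large $N$, the graph of Theorem 1 has $b(G)>d^\epsilon$ exactly when $\varphi$ is unsatisfiable. □

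The same argument applies to any system of short, efficiently checkable certificates for lower bounds on $\rho$, unless NP = coNP.

### B. View Systems

*Definition 3:* A *view system* consists of finitely many *views* $v$, each with a finite alphabet $\Sigma_v$, and a set of *arcs* $v\to v'$ between distinct views, at most one for each ordered pair. Each arc carries a map $\pi:\Sigma_v\to\Sigma_{v'}$.

A *labeling* chooses $a_v\in\Sigma_v$ so that $\pi(a_v)=a_{v'}$ on every arc. An *$(\eta,\ell)$-solution* chooses distributions $\mu_v$ on $\Sigma_v$ so that $\|\pi\mu_v-\mu_{v'}\|\le\eta$ on every arc, and each $\mu_v$ puts mass at least $1-\eta$ on some set of at most $\ell$ labels.

*Theorem 4:* Fix $t\ge70$, and put

$$\ell=N^{t^2},\qquad \eta=N^{-4},\qquad B=\ell N^{16t}.$$

In polynomial time one can construct a view system with at most $N^{3t}$ views and alphabets of size at most $B$, with the following properties. If $\varphi$ is satisfiable, the system has a labeling. If the system has an $(\eta,\ell)$-solution, then $\varphi$ is satisfiable.

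The proof occupies Section IV. We first note a consequence outside coding theory.

*Corollary 5:* For every $\epsilon>0$, given a rational system $Ax=b$, $x\ge0$ in $n$ variables, it is NP-hard to tell whether some solution has at most $n^\epsilon$ nonzero entries or no solution has at most $n^{1-\epsilon}$.

*Proof:* Take the numbers $\mu_v(a)$ as variables, and require $\sum_a\mu_v(a)=1$ and $\pi\mu_v=\mu_{v'}$. Pad with unused variables until $n=N^{t^2+19t}$. A labeling gives a solution with at most $n^{3/t}$ nonzero entries. A solution with at most $\ell$ nonzero entries is a $(0,\ell)$-solution, and $\ell\ge n^{1-19/t}$. □

### C. From Views to a Factor Graph

Take the system of Theorem 4, with $t\ge\max(70,45/\epsilon)$, and let $V$ be its number of views. An *atom* is a pair $(v,a)$ with $a\in\Sigma_v$. We add one more atom $0$, called the *root*. The graph will assign a value $g\ge0$ to each atom and enforce

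$$g_0\le\sum_{a\in\Sigma_v}g_{v,a}\qquad\text{for each view } v,\tag{2}$$

$$g_{v',a'}\le\sum_{a:\,\pi(a)=a'}g_{v,a}\qquad\text{for each arc } v\to v' \text{ and each } a'\in\Sigma_{v'}.\tag{3}$$

Put $\Gamma=V^2B$. Let $r$ be the least integer for which $\Lambda=2^{r+2}-4$ is at least $12V\Gamma/\eta$. The graph has four kinds of parts.

*1) Strings:* A string is a path of variable nodes in which consecutive nodes share a check of degree two. By (1), all its nodes have the same value. The root gets a string of length $\Lambda-\Gamma$, and every other atom gets one of length $2\Lambda$. The value $g$ of an atom is the value on its string.

Whenever a check below uses an atom, it uses a fresh node of that atom's string. At most $3V+2$ nodes of any string are needed.

*2) Adders:* Consider an inequality from (2) or (3), with atom $\alpha_0$ on the left and atoms $\alpha_1,\dots,\alpha_k$ on the right. If $k\le2$, place one check on $\alpha_0,\dots,\alpha_k$. Otherwise, create nodes $p_2,\dots,p_{k-1}$ and checks $\{p_{j-1},\alpha_j,p_j\}$ for $2\le j\le k$, where $p_1$ means $\alpha_1$ and $p_k$ means $\alpha_0$.

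By (1), the value of $p_j$ is at most $g_{\alpha_1}+\dots+g_{\alpha_j}$, so the inequality is enforced. The right sides of (2) and (3) have at most $\Gamma$ terms in all, so fewer than $\Gamma$ nodes are created.

*3) Ladders:* A ladder on an atom starts from two nodes $z_0,z_0'$ of its string. For $1\le j\le r$ it has new nodes $z_j,z_j'$ and checks $\{z_{j-1},z'_{j-1},z_j\}$ and $\{z_j,z_j'\}$.

If the atom has value $g$, then $z_j$ and $z_j'$ have value at most $2^jg$. Thus the $2r$ new nodes have total value at most $\Lambda g$. Equality is consistent with (1), and we then call the ladder *full*. The root gets $V+1$ ladders, and every other atom gets one.

*4) A separate string:* Finally, add an isolated string of length $d=2\ell+1$.

*Proof of Theorem 1:* All degrees are at most three. Since $\Lambda=O(V^3B/\eta)$, the length is

$$n=O(VB\Lambda)=O(N^{2t^2+44t+4}),$$

which is at most $\ell^{2+45/t}\le d^{2+\epsilon}$.

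For $f\in\mathcal K(G)$, write $T_v=\sum_a g_{v,a}$ and $T=\sum_vT_v$. Every node of an adder or of an atom's string has value at most $T$. If $T=0$, the ladders vanish too, and $f$ is supported on the separate string. If $T>0$, the support of $f$ contains a string of length $2\Lambda>d$. Hence the minimum distance is exactly $d$, and $\rho(G)\le\ell$.

Suppose that $\varphi$ is satisfiable, and take a labeling. Give value one to the root and to the $V$ chosen atoms, and fill their $2V+1$ ladders. Give value zero to all other strings and ladders. Then (2) and (3) hold with equality. Setting the adder nodes to the partial sums puts zero or two ones in every adder check, so the resulting $f$ lies in $\mathcal K(G)$.

Let $\mathcal E$ consist of the new nodes of the filled ladders. Then $|\mathcal E|=2r(2V+1)\le N^{4t}\le d^\epsilon$, and

$$\mathrm{cost}_{\mathcal E}(f)<2\Lambda V+(\Lambda-\Gamma)+\Gamma-(2V+1)\Lambda=0 .$$

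This proves ii).

Conversely, suppose that $|\mathcal E|\le\ell$ and that some nonzero $f\in\mathcal K(G)$ has cost at most zero. The separate string contributes positively unless it vanishes, so $T>0$. Call a nonroot atom *marked* if $\mathcal E$ contains a new node of its ladder. At most $\ell$ atoms are marked. Let $U$ be the total value of the unmarked nonroot atoms.

The ladders contribute at least $-\Lambda(T-U)-(V+1)\Lambda g_0$ to the cost. The atoms' strings and the adders contribute at least $2\Lambda T+(\Lambda-\Gamma)g_0-2\ell T$. Adding these bounds and using $g_0\le T$ and $\ell\le\Gamma$, we get

$$T-Vg_0+U\le\frac{\Gamma+2\ell}{\Lambda}\,T\le\frac{\eta T}{4V}.$$

In particular $Vg_0\ge T/2$. Rescale so that $g_0=1$. Then $T\le2V$, and

$$\sum_v(T_v-1)+U\le\eta/2 .$$

By (2), every term on the left is nonnegative. So the distribution $\mu_v(a)=g_{v,a}/T_v$ has mass at most $\eta$ on unmarked atoms. On every arc, (3) gives the pointwise bound

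$$\pi\mu_v\ge(T_{v'}/T_v)\,\mu_{v'}\ge(1-\eta)\mu_{v'},$$

and therefore $\|\pi\mu_v-\mu_{v'}\|\le\eta$. We have an $(\eta,\ell)$-solution, so $\varphi$ is satisfiable. This proves i). □

## IV. Constructing the View System

We prove Theorem 4 in two steps. The first encodes $\varphi$ so that local distributions with support at most $\ell$ reveal a satisfying assignment. These distributions live on sets much larger than $\ell$. The second step compresses those sets to size $\ell N^{O(t)}$.

### A. A Condenser With Two Evaluation Points

Let $q$ and $h$ be powers of two, and let $M,s\ge1$. Fix an irreducible polynomial $\Phi$ of degree $M$ over $\mathbb F_q$. One can be found deterministically in time polynomial in $M$ and $\log q$ [17].

Regard $u\in\mathbb F_q^M$ as a polynomial of degree less than $M$, and put $u^{[j]}=u^{h^j}\bmod\Phi$. For $y,y'\in\mathbb F_q$ and $0\le c\le s$, define the *window*

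$$W_{y,y',c}(u)=\big(u^{[0]}(y'),\dots,u^{[c-1]}(y'),\,u^{[c]}(y),\dots,u^{[s-1]}(y)\big).$$

Each window is additive, because $h$ is a power of the characteristic. We write $W_y$ for $W_{y,y',0}$, which does not depend on $y'$. As $c$ increases, $W_y$ changes into $W_{y'}$ one symbol at a time.

Given a distribution $D$ on $\mathbb F_q^M$, list its support in order of nonincreasing probability. For a window $W$, let $\mathrm{dec}_W(w)$ be the first listed $u$ with $W(u)=w$, or the first listed point if there is none.

*Lemma 6:* Suppose that $D$ has support of size at most $h^s$. Fix $c$, and let $W=W_{y,y',c}$, where $y,y'$ are independent and uniform. For an independent $u\sim D$,

$$\Pr[\mathrm{dec}_W(W(u))\ne u]\le 2Mhs/q .$$

*Proof:* See Appendix I. □

### B. Encoding the Formula

In this subsection we use windows with

$$q=N^6,\qquad h=M=N,\qquad s=t^2 .$$

Thus $h^s=\ell$, and the error in Lemma 6 is $O(\eta)$.

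A *seed* is a pair $\sigma=(y,C)$, where $y\in\mathbb F_q$ and $C$ is a clause. For $x\in\{0,1\}^N\subseteq\mathbb F_q^N$, let $H_\sigma(x)\in\mathbb F_q^{s+3}$ consist of $W_y(x)$ followed by the three bits of $x$ that $C$ reads. The map $H_\sigma$ is additive.

A *register* is an unknown with values in $\mathbb F_q$. Registers are grouped into *blocks*. For each $i\le N$ there is a block with the single register $x_i$. For each seed $\sigma$ and each dyadic interval $I\subseteq[N]$, there is a block $Z_{I,\sigma}$ of $s+3$ registers. We impose three kinds of constraints:

- $x_i\in\{0,1\}$ and $Z_{\{i\},\sigma}=x_iH_\sigma(e_i)$, where $e_i$ is the $i$th unit vector;
- $Z_{I,\sigma}=Z_{J,\sigma}+Z_{J',\sigma}$, where $J$ and $J'$ are the halves of $I$;
- for $\sigma=(y,C)$, the last three registers of $Z_{[N],\sigma}$ are bits that satisfy $C$.

Vector equations are imposed one coordinate at a time. So the *scope* of a constraint, meaning the set of registers it reads, has size at most three. If $x$ satisfies $\varphi$, then $Z_{I,\sigma}=H_\sigma(\sum_{i\in I}x_ie_i)$ satisfies all the constraints.

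A set of registers is *local* if it lies in a union of at most five blocks. There are $O(N^8)$ registers and $O(N^{40})$ local sets, each of size $O(1)$. A *$\gamma$-local solution* assigns to each local set $S$ a distribution $D_S$ on $\mathbb F_q^S$ such that:

- $D_S$ has support of size at most $\ell$;
- if $S\subseteq S'$, the marginal of $D_{S'}$ on $S$ is within $\gamma$ of $D_S$;
- each constraint holds with probability at least $1-\gamma$ under the distribution of its scope.

*Lemma 7:* If there is an $O(\eta)$-local solution and $N$ is large enough, then $\varphi$ is satisfiable.

*Proof:* We evaluate an event under $D_S$, where $S$ is the union of the blocks it mentions. Using a larger local set changes its probability by $O(\eta)$.

We show by induction that every dyadic interval $I$ of length $2^k$ has a vector $X_I\in\{0,1\}^N$, given as a function of at most two fixed blocks, such that

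$$\mathbb E_\sigma\Pr[Z_{I,\sigma}\ne H_\sigma(X_I)]\le\delta_k .\tag{4}$$

Here $\delta_0=O(\eta)$ and $\delta_{k+1}=4\delta_k+O(\eta)$, with constants independent of $k$. For $I=\{i\}$, take $X_I=e_i$ if $x_i=1$, and $X_I=0$ otherwise.

Now let $I$ have halves $J,J'$ of length $2^k$. The law of $X_J$ has support of size at most $\ell$. By Lemma 6, there are maps $\mathrm{dec}_\tau$, indexed by seeds and taking values in $\{0,1\}^N$, with

$$\mathbb E_\tau\Pr[\mathrm{dec}_\tau(H_\tau(X_J))\ne X_J]=O(\eta).$$

For independent seeds $\tau$ and $\sigma$, consider the events

$$Z_{J,\tau}=H_\tau(X_J),\qquad \mathrm{dec}_\tau(H_\tau(X_J))=X_J,\qquad Z_{J,\sigma}=H_\sigma(X_J).$$

Together they mention at most four blocks, and they imply $Z_{J,\sigma}=H_\sigma(\mathrm{dec}_\tau(Z_{J,\tau}))$. By a union bound and averaging, we can fix $\tau$ so that $Y=\mathrm{dec}_\tau(Z_{J,\tau})$ satisfies

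$$\mathbb E_\sigma\Pr[Z_{J,\sigma}\ne H_\sigma(Y)]\le2\delta_k+O(\eta).$$

The vector $Y$ depends on only one block. Construct $Y'$ for $J'$ in the same way, and set $X_I=Y+Y'$, with addition modulo two. The blocks of $Y$ and $Y'$, together with $Z_{J,\sigma}$, $Z_{J',\sigma}$, and $Z_{I,\sigma}$, form a local set. A union bound on this set, using the sum constraints and the additivity of $H_\sigma$, gives (4) for $I$.

For $I=[N]$, the error is $O(4^{\log_2N}\eta)=O(N^{-2})$. By the clause constraints, $X_{[N]}$ violates an $O(N^{-2})$ fraction of the clauses in expectation. There are at most $N$ clauses, so some value of $X_{[N]}$ violates none. □

### C. Compressing the Local Sets

We now use a second family of windows, with parameters

$$q'=N^{t+13},\qquad h'=N^t,\qquad M'=N^9,\qquad s'=t+1 .$$

In this subsection and in Appendix II, $W$ refers to this family. The error in Lemma 6 is again $O(\eta)$, and $(h')^{s'}=\ell N^t\ge2q\ell$.

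Number the registers, and fix an injection of $\mathbb F_q$ into $\mathbb F_{q'}$. For an assignment $u$ to all registers and a local set $S$, let $u_S\in\mathbb F_{q'}^{M'}$ hold the values of the registers in $S$, with zeros elsewhere.

For $\omega=(y,y',c)$ with $c<s'$, let

$$P_\omega=(W_{y,y',c},\,W_{y,y',c+1}).$$

The two windows differ in one position, so $P_\omega$ takes at most $(q')^{s'+1}$ values.

The *ordinary views* are the following functions of $u$:

$$P_\omega(u_S),\qquad (P_\omega(u_S),u_i),\qquad (W(u_S),u_i).$$

Here $S$ is local and $W$ is any window. In the last two cases, $i\notin S$ and $S\cup\{i\}$ is local. Equal functions are identified, and the alphabet of a view is its image. We place an arc $v\to v'$ whenever $v'=\pi\circ v$ for some map $\pi$.

Each constraint, with scope $S$, also gets a view. Its alphabet is the set of assignments to $S$ that satisfy the constraint. It has an arc to each view $P_\omega(u_S)$, carrying the map $P_\omega$, and it has no incoming arcs.

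*Lemma 8:* If this view system has an $(\eta,\ell)$-solution, then there is an $O(\eta)$-local solution.

*Proof:* See Appendix II. □

*Proof of Theorem 4:* The number of views is $O(N^{40}(q')^2)=O(N^{2t+66})$, which is at most $N^{3t}$. Each alphabet has size at most

$$q\,(q')^{t+2}=N^{t^2+15t+32}\le B .$$

A view reads $O(1)$ registers, so all alphabets and arcs can be found by enumeration in polynomial time.

If $\varphi$ is satisfiable, some register assignment satisfies all the constraints, and evaluating the views on it gives a labeling. The other assertion follows from Lemmas 8 and 7. □

## V. Stopping Sets and the Erasure Channel

A *stopping set* is a nonempty set of variable nodes that meets no check exactly once. The LP decoder fails on a set of erasures exactly when that set contains a stopping set [1, Theorem 12]. The least size of a stopping set is the *stopping distance*. A stopping set carries no weights, so the averaging arguments above are unavailable. We use exact injectivity instead, which requires a larger field.

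*Theorem 9:* For every $\epsilon>0$, the stopping distance of a factor graph with $n$ variable nodes and unrestricted degrees is NP-hard to approximate within $n^{1/8-\epsilon}$.

*Proof:* In this proof, put $\ell=N^t$ and $q=4N^2\ell^2$. Define seeds and $H_\sigma$ as in Section IV-B, but with $s=1$. Thus $H_\sigma(x)$ consists of the value $x(y)$ and three bits of $x$. For a set $\Omega$ of one or two seeds, write $H_\Omega=(H_\sigma)_{\sigma\in\Omega}$.

For $0\le i\le N$, create a view $v_{i,\Omega}$ with alphabet $(\mathbb F_q\times\{0,1\}^3)^\Omega$. For $i<N$, create a view $v^+_{i,\Omega}$ whose labels are pairs $(w,b)$, where $w$ is such a label and $b$ is a bit. It has arcs

- to $v_{i,\Omega}$, with map $(w,b)\mapsto w$;
- to $v_{i+1,\Omega}$, with map $(w,b)\mapsto w+bH_\Omega(e_{i+1})$;
- if $|\Omega|=2$, to $v^+_{i,\{\sigma\}}$ for each $\sigma\in\Omega$, with map $(w,b)\mapsto(w_\sigma,b)$.

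Forbid the nonzero labels of $v_{0,\Omega}$. Also forbid the labels of $v_{N,\Omega}$ in which the three bits of some seed violate its clause. A *list solution* chooses nonempty sets $L(v)$ of unforbidden labels with $\pi(L(v))=L(v')$ on every arc.

Apart from nonemptiness, all these conditions have the form "if atom $\alpha$ is chosen, then one of $\alpha_1,\dots,\alpha_k$ is chosen," possibly with $k=0$. Represent each atom by two variable nodes joined by a check. Represent each condition by a check on one node of $\alpha$ and both nodes of every $\alpha_j$. The arcs connect all the views, so one nonempty list forces all lists to be nonempty. Hence stopping sets correspond to list solutions, and have size $2\sum_v|L(v)|$.

There are $O(N^3q^2)$ views, and $n=O(N^3q^4)=O(N^{11}\ell^8)$. The prefixes of a satisfying assignment give singleton lists, and so a stopping set of size $O(N^3q^2)$.

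Now suppose that a list solution has total size at most $q^2\ell/8$. We construct sets $Y_i\subseteq\mathbb F_q$ with $|Y_i|\ge q-2iN\ell^2\ge q/2$, and nonempty sets $X_i$ of at most $\ell$ binary vectors supported on the first $i$ coordinates. Call $\Omega$ *$i$-good* if its evaluation points lie in $Y_i$. We maintain that, for every $i$-good $\Omega$, the map $H_\Omega$ is a bijection from $X_i$ to $L(v_{i,\Omega})$. Start with $Y_0=\mathbb F_q$ and $X_0=\{0\}$.

For $i$-good $\Omega$, the first arc and the bijection identify $L(v^+_{i,\Omega})$ with a nonempty subset of $X_i\times\{0,1\}$. By the third kind of arc, the subset for $\{\sigma,\tau\}$ equals those for $\{\sigma\}$ and $\{\tau\}$. So the subset does not depend on $\Omega$. Let $X_{i+1}$ consist of the vectors $x+be_{i+1}$ with $(x,b)$ in this subset. The second arc gives $L(v_{i+1,\Omega})=H_\Omega(X_{i+1})$.

The set $X_{i+1}$ has at most $2\ell$ elements, and any two of them agree, as polynomials, at fewer than $N$ points. Remove these at most $2N\ell^2$ points from $Y_i$ to obtain $Y_{i+1}$. This restores injectivity. At least $q^2/8$ sets $\Omega$ are $(i+1)$-good, so one of them has $|L(v_{i+1,\Omega})|\le\ell$. Therefore $|X_{i+1}|\le\ell$, completing the induction.

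Every $x\in X_N$ satisfies every clause, because the labels $H_\Omega(x)$ with $N$-good $\Omega$ are not forbidden. Thus an unsatisfiable formula gives stopping distance greater than $q^2\ell/4$. The ratio between the two cases is at least a constant times $N^{t-3}$, while $n=O(N^{8t+11})$. Taking $t$ large proves the theorem. □

## VI. Discussion

Unless P = NP, no efficient refinement of the fractional distance can follow the true radius of the LP decoder on all graphs, even to within a fixed power. This is a worst-case statement. Our graphs are irregular and have short cycles, and the results do not rule out good certificates for random or specially designed codes.

In terms of the length, we do not know whether the exponents $1/2$ and $1/8$ can be raised to $1$. The exponent $1/2$ arises because each of roughly $\ell$ atoms needs its own string, and that string must be too long for $\ell$ flips to affect. Corollary 5 shows that no such loss occurs before this step. Our argument also does not cover the minimum pseudo-weight for the Gaussian channel.

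## Appendix I
## Proving Lemma 6

Put $A=q-Mhs$. We may assume $A>0$, since otherwise the bound is trivial. We first show that every set $U\subseteq\mathbb F_q^M$ of size $k\le h^s$ satisfies

$$\big|\{(y,y',W_{y,y',c}(u)) : y,y'\in\mathbb F_q,\ u\in U\}\big|\ge A^2k .\tag{5}$$

Suppose not. Write $m_0,\dots,m_{s-1}$ for the base-$h$ digits of an integer $m<k$. By counting coefficients, some nonzero polynomial

$$R(Y,Y',Z_0,\dots,Z_{s-1})=\sum_{m=0}^{k-1}r_m(Y,Y')\prod_jZ_j^{m_j}$$

vanishes on the set in (5), where each $r_m$ has degree less than $A$ in each variable.

Fix $u\in U$. Substitute $Z_j=u^{[j]}(Y')$ for $j<c$, and $Z_j=u^{[j]}(Y)$ for $j\ge c$. The result has degree at most $A-1+s(h-1)(M-1)<q$ in each variable, and it vanishes on $\mathbb F_q^2$. It is therefore the zero polynomial.

Divide all the $r_m$ by the largest power of $Y-Y'$ that divides them all, and set $Y'=Y$. Then divide by the largest common power of $\Phi$, and reduce modulo $\Phi$. Each step preserves the polynomial identities just obtained and leaves some coefficient nonzero.

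We obtain elements $\bar r_m$ of the field $\mathbb F_q[Y]/(\Phi)$, not all zero, with $\sum_{m<k}\bar r_mu^m=0$ for all $u\in U$. A nonzero polynomial of degree less than $k$ cannot have $k$ roots. This proves (5).

Let $p_1\ge p_2\ge\cdots$ be the probabilities of the listed points of $D$, followed by zeros. Let $a_k$ be the probability, over $y$ and $y'$, that the $k$th point is decoded correctly. Then $a_1+\dots+a_k$ is the expected number of distinct values of $W$ on the first $k$ points. By (5), it is at least $kA^2/q^2$. Summation by parts gives

$$\sum_kp_ka_k=\sum_k(p_k-p_{k+1})(a_1+\dots+a_k)\ge\frac{A^2}{q^2}\ge1-\frac{2Mhs}{q}.\qquad\square$$

## Appendix II
## Proving Lemma 8

Fix an $(\eta,\ell)$-solution, and let $\mu_{S,\omega}$ be its distribution at the view $P_\omega(u_S)$. For a distribution $D$ on $\mathbb F_q^S$, define

$$\mathrm{err}_S(D)=\mathbb E_\omega\|P_\omega D-\mu_{S,\omega}\|,$$

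where $\omega$ is uniform. We need two claims.

*Claim 10:* Let $D$ and $D'$ be distributions on $\mathbb F_q^S$, each with support of size at most $q\ell$ and error $O(\eta)$. Then $\|D-D'\|=O(\eta)$. Moreover, $D$ is within $O(\eta)$ of a distribution with support of size at most $\ell$.

*Proof:* Apply Lemma 6 to $(D+D')/2$. Since $P_\omega$ determines $W_\omega$, we get maps $\lambda_\omega$ into $\mathbb F_q^S$ for which both $\mathbb E_\omega\|\lambda_\omega P_\omega D-D\|$ and $\mathbb E_\omega\|\lambda_\omega P_\omega D'-D'\|$ are $O(\eta)$. Hence, for some $\omega$, both $D$ and $D'$ are within $O(\eta)$ of $\lambda_\omega\mu_{S,\omega}$. This distribution has mass at least $1-\eta$ on at most $\ell$ points. □

*Claim 11:* Let $S\cup\{i\}$ be local, with $i\notin S$. Let $D$ be a distribution on $\mathbb F_q^S$ with support of size at most $\ell$ and error $O(\eta)$. Then some distribution $D^+$ on $\mathbb F_q^{S\cup\{i\}}$ has marginal $D$ and error $O(\eta)$.

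*Proof:* We define $D^+$ using a single window, and then move to the other windows one symbol at a time.

For $F$ a window or one of the pairs $P_\omega$, let $\nu_F$ be the given distribution at the view $(F(u_S),u_i)$. Let $\mathrm{dec}_\omega$ be the decoder of $W_\omega$ for $D$, and put

$$\beta(\omega)=\|P_\omega D-\mu_{S,\omega}\|+\Pr_{X\sim D}[\mathrm{dec}_\omega(W_\omega(X))\ne X]+\eta,$$

$$\bar\beta(y,y')=\sum_{c<s'}\beta(y,y',c).$$

Since $s'$ is constant, the hypothesis and Lemma 6 give $\mathbb E\,\bar\beta=O(\eta)$. Fix $y_0$ with $\mathbb E_y\,\bar\beta(y_0,y)=O(\eta)$.

To sample from $D^+$, draw $X\sim D$. Then draw the value of register $i$ from $\nu_{W_{y_0}}$, conditioned on the first component being $W_{y_0}(X)$. Use the value zero if that event has probability zero. Define

$$\Delta(F)=\|(F,\mathrm{id})D^+-\nu_F\| .$$

By construction, $\Delta(W_{y_0})$ is the distance between $W_{y_0}D$ and the first marginal of $\nu_{W_{y_0}}$. For $\omega=(y_0,y,0)$, the view $(P_\omega(u_S),u_i)$ determines both $P_\omega(u_S)$ and $(W_{y_0}(u_S),u_i)$. These two arcs give $\Delta(W_{y_0})\le2\beta(\omega)$. Averaging over $y$ shows that $\Delta(W_{y_0})=O(\eta)$.

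Now fix any $\omega=(y,y',c)$. Let $\pi$ be the projection from $(P_\omega(u_S),u_i)$ to $(W_\omega(u_S),u_i)$, and let

$$\lambda(w,b)=\big(P_\omega(\mathrm{dec}_\omega(w)),\,b\big).$$

Whether $\lambda\pi$ fixes a label depends only on the label's first component. Under $(P_\omega,\mathrm{id})D^+$, this component has law $P_\omega D$. Under $\nu_{P_\omega}$, its law is within $\eta$ of $\mu_{S,\omega}$. In both cases, $\lambda\pi$ moves the label with probability at most $\beta(\omega)$. Therefore

$$\Delta(P_\omega)\le2\beta(\omega)+\|(W_\omega,\mathrm{id})D^+-\pi\nu_{P_\omega}\|\le\Delta(W_\omega)+3\beta(\omega).$$

Projecting to the other window of $P_\omega$ gives

$$\Delta(W_{y,y',c+1})\le\Delta(P_\omega)+\eta\le\Delta(W_{y,y',c})+4\beta(\omega).$$

Apply these inequalities along the windows leading from $W_{y_0}$ to $W_y$, and then from $W_y$ toward $W_{y'}$. The result is

$$\Delta(P_{y,y',c})\le\Delta(W_{y_0})+4\bar\beta(y_0,y)+4\bar\beta(y,y'),$$

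whose mean is $O(\eta)$.

Finally, additivity gives $P_\omega(u_{S\cup\{i\}})=P_\omega(u_S)+P_\omega(u_{\{i\}})$. So the view $(P_\omega(u_S),u_i)$ determines the view $P_\omega(u_{S\cup\{i\}})$. The corresponding arc yields

$$\mathrm{err}_{S\cup\{i\}}(D^+)\le\mathbb E_\omega\Delta(P_\omega)+\eta=O(\eta).\qquad\square$$

*Proof of Lemma 8:* By induction on $|S|$, we construct distributions $D_S$ with support of size at most $\ell$ and error $O(\eta)$. For $S=\emptyset$, the unique distribution has error zero.

For a nonempty local set, remove one register and apply Claim 11. The resulting distribution has support of size at most $q\ell$. By Claim 10, we can reduce its support to at most $\ell$ points while changing it by $O(\eta)$. Local sets have bounded size, so the constants still depend only on $t$.

For any local set $S\cup\{i\}$, Claim 11 extends $D_S$ to a distribution with error $O(\eta)$. By Claim 10, this extension is within $O(\eta)$ of $D_{S\cup\{i\}}$. Thus the marginal of $D_{S\cup\{i\}}$ on $S$ is within $O(\eta)$ of $D_S$. Repeating this a bounded number of times handles every inclusion $S\subseteq S'$.

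Last, consider a constraint with scope $S$. The distribution at its view is supported on at most $q^3\le\ell$ satisfying assignments, and its error is at most $\eta$. By Claim 10, it is within $O(\eta)$ of $D_S$. So the constraint holds under $D_S$ with probability $1-O(\eta)$. □

## References

[1] J. Feldman, M. J. Wainwright, and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, vol. 51, no. 3, pp. 954–972, 2005.

[2] P. O. Vontobel and R. Koetter, "Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes," arXiv:cs/0512078, 2005.

[3] J. Feldman, T. Malkin, R. A. Servedio, C. Stein, and M. J. Wainwright, "LP decoding corrects a constant fraction of errors," *IEEE Trans. Inf. Theory*, vol. 53, no. 1, pp. 82–89, 2007.

[4] A. Vardy, "The intractability of computing the minimum distance of a code," *IEEE Trans. Inf. Theory*, vol. 43, no. 6, 1997.

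[5] I. Dumer, D. Micciancio, and M. Sudan, "Hardness of approximating the minimum distance of a linear code," *IEEE Trans. Inf. Theory*, vol. 49, no. 1, 2003.

[6] C. Jia, Q. Peng, K. Liu, G. Wang, and G. Yan, "On the intractability of the minimum distance problem for regular LDPC codes," arXiv:2606.23161, 2026.

[7] A. M. Tillmann and M. E. Pfetsch, "The computational complexity of the restricted isometry property, the nullspace property, and related concepts in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 60, no. 2, 2014.

[8] K. M. Krishnan and P. Shankar, "Computing the stopping distance of a Tanner graph is NP-hard," *IEEE Trans. Inf. Theory*, vol. 53, no. 6, 2007.

[9] A. McGregor and O. Milenkovic, "On the hardness of approximating stopping and trapping sets," *IEEE Trans. Inf. Theory*, vol. 56, no. 4, 2010.

[10] V. Guruswami, C. Umans, and S. Vadhan, "Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes," *J. ACM*, vol. 56, no. 4, 2009.

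[11] M. Cheraghchi, "Applications of derandomization theory in coding," Ph.D. dissertation, EPFL, 2010.

[12] H. D. Sherali and W. P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM J. Discrete Math.*, vol. 3, 1990.

[13] C. Umans, "Hardness of approximating $\Sigma_2^p$ minimization problems," in *Proc. FOCS*, 1999.

[14] D. Marx, "Completely inapproximable monotone and antimonotone parameterized problems," *J. Comput. Syst. Sci.*, vol. 79, 2013.

[15] L. Barto and M. Kozik, "Combinatorial gap theorem and reductions between promise CSPs," in *Proc. SODA*, 2022.

[16] OpenAI, preprint on polynomial-factor hardness of the closest vector problem, 2026 (cited from memory).

[17] V. Shoup, "New algorithms for finding irreducible polynomials over finite fields," *Math. Comp.*, vol. 54, 1990.
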